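# Replay by gating alone in tanh associative memory networks: diverging sequence length for Gaussian patterns and halting at finite size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neuromodulatory gate changes how fast a neuron relaxes, but not the input toward which it relaxes. We ask whether such a gate can by itself carry a Hebbian network from one memory to the next, and for how long. We study the gated network of Goto *et al.*, whose Hopfield energy never increases. For Gaussian patterns and binary gates, in an explicit range of extensive loads, we prove that with high probability one prepared initial state can replay any sequence of $\lfloor\sqrt N/\ln^3N\rfloor$ items from a fixed finite set of memories. Each item is recalled up to sign, with a small overlap that does not vanish as $N$ grows. A designed rank-one modulatory coupling sets the order, no gate switches more than once, and the recall times are independent of $N$. We also prove that every finite tanh network with symmetric synapses converges under every gating, including gates that close completely. This rests on a transcendence theorem of Ax, and it fails for a saturating-linear activation. For the replaying networks, the large-size and long-time limits therefore do not commute.

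**Significance statement.** Models of sequential recall usually rely on asymmetric synapses, changing synapses or injected currents. We show that, for Gaussian memories in a range of loads, it suffices to choose which neurons are released from a frozen state, and when. The attainable sequence length grows without bound with network size, although no finite symmetric tanh network can replay forever.

## I. INTRODUCTION

Neural populations pass through recurring sequences of states, and neuromodulators influence both the states and the transitions. An associative memory with symmetric synapses seems a poor substrate for such sequences, because it descends an energy function [1,2]. Models of sequential recall accordingly change the forces on the neurons. They add delayed asymmetric couplings [3,4], or slow variables that reweight the stored patterns [5,6].

Goto, Lopez Rios, Scholz and Vaikuntanathan [7] considered a weaker kind of modulation, which only rescales each neuron's rate of relaxation. Using simulations and dynamical mean-field theory (DMFT), they found that on–off gates arrest retrieval transients and create a continuum of fixed points. The mechanism is the frozen stabilization of Refs. [8,9]. There the gate serves to stop the network.

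Here we ask the opposite question: *can a gate keep a Hebbian network moving between its memories, and for how long?* The energy does not decide the matter. Once gates may close, the network need not move in the directions of large force. Successive transitions could then cost less and less, with a finite total.

We show that this happens. For Gaussian patterns in an explicit range of loads, a designed gate schedule produces $N^{1/2-o(1)}$ recalls in any prescribed order. We also show that no gating can sustain macroscopic or microscopic oscillations of fixed amplitude forever in a finite symmetric tanh network. Earlier convergence theorems based on the Łojasiewicz inequality [10,11] require rates bounded below, or a comparable angle condition. Ours needs neither.

Section II introduces the model and its energy, and Sec. III states the two theorems. Section IV compares the two orders of limits. Section V explains the role of the activation function, and Sec. VI concludes. All proofs are in the Supplementary Information (SI).

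## II. MODEL AND BACKGROUND

### A. Gated associative memory network

The network of Ref. [7] has $N$ neurons $x_i$ and $N$ modulatory units $z_i$:

$$\dot x_i=\sigma(z_i)f_i(\mathbf x),\qquad f_i(\mathbf x)=-x_i+\sum_j\bar J_{ij}\phi(x_j),\tag{1}$$

$$\tau_z\dot z_i=-z_i+\sum_j\bar W_{ij}\phi(x_j).\tag{2}$$

The synapses store $P=\alpha N$ patterns with gain $g$:

$$\bar J_{ij}=\frac{g}{\sqrt{PN}}\sum_{\mu=1}^P\xi_i^\mu\xi_j^\mu .$$

Unless stated otherwise, $\phi=\tanh$. We write $v_i=\phi(x_i)$ and define the overlaps $m^\mu=N^{-1}\sum_i\xi^\mu_iv_i$.

The gate is $\sigma(z)=(1+e^{-\gamma z})^{-1}$. In the binary limit $\gamma=\infty$, it equals $1$ for $z>0$ and $0$ for $z<0$. At $z=0$ we allow any value in $[0,1]$, which includes sliding solutions.

More generally, a **gated trajectory** is an absolutely continuous solution of

$$\dot x_i=s_i(t)f_i(\mathbf x)\tag{3}$$

for arbitrary measurable $s_i:[0,\infty)\to[0,1]$. This covers all choices of $\bar W$, $\gamma$ and $\tau_z$. It also covers noisy gates, input-driven gates and modulatory cascades.

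### B. Review of the energy function

Let $U(v)=\int_0^v\operatorname{artanh}u\,du$. It satisfies $v^2/2\le U(v)\le\ln2$ and $U(\tanh x)\le x^2/2$. For symmetric $\bar J$, Hopfield's energy is

$$E(\mathbf x)=-\tfrac12\mathbf v^\top\bar J\mathbf v+\sum_iU(v_i).$$

Since $\partial E/\partial x_i=-\phi'(x_i)f_i$, every gated trajectory obeys

$$-\dot E=\sum_i\phi'(x_i)s_if_i^2=\sum_i\phi'(x_i)|f_i||\dot x_i|\ \ge\ |\dot{\mathbf v}|^2 .\tag{4}$$

This is the Cohen–Grossberg identity [2]. Although Ref. [7] does not assume a Lyapunov function, its neuronal layer thus has one. Equation (4) excludes periodic motion of $\mathbf x$. It does not exclude endless motion that slows down.

## III. MAIN RESULTS

### A. Replay of prescribed sequences

Take independent patterns $\xi_i^\mu\sim\mathcal N(0,1)$, the second of the two ensembles considered in Ref. [7]. Fix $k\ge2$. The memories to be replayed are $\boldsymbol\xi^1,\dots,\boldsymbol\xi^k$, and we set $\mathbf p_i=(\xi_i^1,\dots,\xi_i^k)$.

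For $0<\rho<1$, define the radius $R$ by $\mathbb P(|\mathbf p_i|>R)=\rho$, and let

$$\ell_k(\rho)=\mathbb E\big[(\xi_i^1)^2\,\big|\,|\mathbf p_i|>R\big].$$

Our assumption on the parameters is

$$a:=g\sqrt\alpha<1,\qquad \rho_*:=\frac{\sqrt\alpha}{g}(1-\sqrt a)^2<1,\qquad(1-\sqrt a)\,\ell_k(\rho_*)>1.\tag{5}$$

For any $g$ and $k$, it holds at all sufficiently small $\alpha>0$. For $k=2$ and the gain $g=1.5$ of Ref. [7], it holds for all $0<\alpha\le0.2$ (SI Sec. S1.6). For comparison, the ungated capacity quoted there for binary patterns is about $0.13$.

**Theorem 1 (replay).** *Assume Gaussian patterns, binary gates and condition (5), and fix $\tau_z>0$. There is $m_*>0$ such that for every $\theta\in(0,1)$ there is $\Lambda>0$, independent of $N$, with the following property. Put*

$$K=\lfloor\sqrt N/\ln^3N\rfloor,\qquad T_j=\Lambda j^4 .$$

*With probability tending to one as $N\to\infty$, there is an initial state $(\mathbf x(0),\mathbf z(0))$ such that for every sequence $\mu_1,\dots,\mu_K\in\{1,\dots,k\}$ there is a rank-one matrix $\bar W$ for which the solution of Eqs. (1)–(2) satisfies:*

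1. *Each gate switches at most once, from closed to open.*
2. *For every $j\le K$, during at least a fraction $1-\theta$ of the interval $[T_j,T_{j+1}]$,*
$$|m^{\mu_j}(t)|\ge m_*,\qquad |m^\nu(t)|\le\theta\quad\text{for all }\nu\in\{1,\dots,P\}\setminus\{\mu_j\}.$$

The constant $m_*$ does not depend on $\theta$, so recall can be made as selective as desired. The initial state depends on the patterns but not on the sequence.

The construction has three ingredients.

**Selection.** All neurons with $|\mathbf p_i|\le R$ are kept silent and closed. The remaining fraction $\rho$ is small enough that crosstalk from the other $P-k$ patterns acts as a contraction. It is also enriched enough in the $k$ chosen patterns to support an order-one overlap with them. The selection is rotationally symmetric, so no direction of $(m^1,\dots,m^k)$ is preferred beyond fluctuations of order $N^{-1/2}$.

**Release.** A small reserve of neurons is frozen at values whose contributions to the $k$ overlaps cancel on average. Releasing one batch spoils the cancellation and leaves a weak field along $\boldsymbol\xi^{\mu_j}$. No other direction is preferred, so this weak field suffices to turn the whole overlap vector onto that axis.

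**Summable cost.** Stage $j$ uses a fraction of order $1/(j\ln^2j)$ of the neurons. These fractions have a finite sum. They stay above the finite-size fluctuations for $K$ stages.

### B. Halting of finite networks

The next theorem makes no assumption about patterns, load, gain or gates.

**Theorem 2 (halting).** *Let $\phi=\tanh$, let $\bar J$ be any real symmetric $N\times N$ matrix, and let $M\ge\max_i\sum_j|\bar J_{ij}|$. There are $C,\chi>0$, depending only on $\bar J$ and $M$, such that every gated trajectory starting in $[-M,M]^N$ satisfies*

$$\|\mathbf x(t)-\mathbf x(t')\|_\infty\le C\,\big[E(\mathbf x(t'))-E(\mathbf x(t))\big]^{\chi}\qquad(t'\le t).\tag{6}$$

*Consequently:*

1. *$\mathbf x(t)$ converges to a point $\mathbf x^\infty$, and $f_i(\mathbf x^\infty)=0$ for every $i$ with $\int_0^\infty s_i\,dt=\infty$.*
2. *The number of disjoint time intervals over which $\mathbf x$ changes by at least $\varepsilon$ in maximum norm is at most $C'\varepsilon^{-1/\chi}$, with $C'$ independent of the gates.*

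For Eqs. (1)–(2), it follows that $\mathbf z(t)\to\bar W\phi(\mathbf x^\infty)$, and that $f_i(\mathbf x^\infty)=0$ whenever $z_i$ has a positive limit. Reference [7] reported no chaos in its simulations. Theorem 2 shows that convergence holds for every realization, every initial state and every $\gamma\le\infty$.

## IV. THERMODYNAMIC LIMIT AND TIME-ASYMPTOTIC BEHAVIOR

Apply Theorem 1 to the first $K$ terms of the sequence $1,2,1,2,\dots$, with $\theta$ small. The times $T_j$ do not depend on $N$. If $N\to\infty$ is taken first, the overlaps therefore alternate between the two memories without end. If $t\to\infty$ is taken first, they converge by Theorem 2.

The time-asymptotic DMFT of Ref. [7] assumes a stationary state in the first of these orders. Our result does not contradict that assumption for the iid coupling used there. It shows that stationarity cannot be inferred from the energy or from finite-size convergence. It can fail when $\bar W$ has rank one.

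Some slowing of the replay is unavoidable. At fixed $\alpha$ and $g$, with high probability the energy has range $O(N)$, so Eq. (4) gives $\int_0^\infty|\dot{\mathbf v}|^2dt=O(N)$. Changing an overlap by a fixed amount requires a displacement of order $\sqrt N$. By the Cauchy–Schwarz inequality, any gating produces at most $O(\sqrt t)$ such changes by time $t$.

## V. CONTINUOUS ATTRACTORS AND THE ROLE OF THE ACTIVATION FUNCTION

A displacement is nearly free only if the moving neurons feel almost no force. They must then be close to a continuum of equilibria of the subnetwork that they form, with the frozen neurons acting as biases. Theorem 2 rests on the fact that tanh admits no such continuum.

**Proposition 3.** *For every real $n\times n$ matrix $H$, symmetric or not, and every $\mathbf c\in\mathbb R^n$, the equation $\mathbf x=H\tanh\mathbf x+\mathbf c$ has finitely many real solutions.*

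Line attractors are known to be fragile [12]. Proposition 3 says that in a finite ungated tanh network they cannot be realized exactly by any tuning. In particular, along every continuum of fixed points of the gated network, some closed neuron must vary.

The choice of activation cannot be dropped from Theorem 2.

**Proposition 4.** *Let $\phi(x)=\max\{-1,\min\{1,x\}\}$, $N=3$, $P=1$, $\boldsymbol\xi^1=(1,1,1)$, $g=\sqrt3$ and $\tau_z=1$, with binary gates. There are a coupling $\bar W$ and an initial state for which the solution of Eqs. (1)–(2) never converges. One neuron passes above $0.1$ and below $-0.1$ infinitely often.*

The energy is nonincreasing in this example too. A Lyapunov argument alone therefore cannot prove Theorem 2.

## VI. CONCLUSION AND OUTLOOK

Gating can do more than arrest a transient. With fixed symmetric synapses and no injected current, it can replay arbitrary sequences of Gaussian memories under condition (5). The length of these sequences diverges with $N$, yet it is bounded in each finite tanh network, uniformly over gates.

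Theorem 1 is a statement about what the architecture can do. Its initial state and coupling are designed using the patterns, and late openings use entries of $\bar W$ that are exponentially small in $T_j/\tau_z$. Only a fraction $\rho$ of the neurons takes part, so $m_*$ is small, and the sign of each recall is not controlled. We have not treated binary patterns.

The constants in Theorem 2 are not explicit. The growth of the longest possible replay, beyond the lower bound $N^{1/2-o(1)}$, remains open. It would also be interesting to know whether a local learning rule for $\bar W$ can find replay schedules.

## References

1. J. J. Hopfield, PNAS **81**, 3088 (1984).
2. M. A. Cohen and S. Grossberg, IEEE Trans. Syst. Man Cybern. **13**, 815 (1983).
3. D. Kleinfeld, PNAS **83**, 9469 (1986).
4. H. Sompolinsky and I. Kanter, Phys. Rev. Lett. **57**, 2861 (1986).
5. L. Herron, P. Sartori and B. Xue, PRX Life **1**, 023012 (2023).
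6. S. Betteti, G. Baggio and S. Zampieri, arXiv:2603.03201; S. Betteti *et al.*, arXiv:2611.09995.
7. D. Goto, H. M. Lopez Rios, M. Scholz and S. Vaikuntanathan, arXiv:2512.13859.
8. K. Krishnamurthy, T. Can and D. J. Schwab, Phys. Rev. X **12**, 011011 (2022).
9. T. Can and K. Krishnamurthy, arXiv:2109.03879.
10. M. Forti and A. Tesi, IEEE Trans. Circuits Syst. I **51**, 2460 (2004).
11. P.-A. Absil, R. Mahony and B. Andrews, SIAM J. Optim. **16**, 531 (2005).
12. Á. Ságodi, G. Martín-Sánchez, P. Sokół and I. M. Park, arXiv:2408.00109.
13. R. Vershynin, *High-Dimensional Probability* (Cambridge, 2018).
14. V. A. Marchenko and L. A. Pastur, Math. USSR-Sb. **1**, 457 (1967).
15. J. Ax, Ann. Math. **93**, 252 (1971).
16. L. van den Dries, Bull. Amer. Math. Soc. **15**, 189 (1986); L. van den Dries and C. Miller, Duke Math. J. **84**, 497 (1996).
17. W. F. Podlaski, E. J. Agnes and T. P. Vogels, Phys. Rev. X **15**, 011057 (2025).
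18. J. Baik, G. Ben Arous and S. Péché, Ann. Probab. **33**, 1643 (2005).
19. A. Bovier, A. C. D. van Enter and B. Niederhauser, J. Stat. Phys. **95**, 181 (1999).
20. T. Guo and F. Pasqualetti, arXiv:2607.18439.
21. J. Šíma and P. Orponen, Neural Comput. **15**, 693 (2003).
22. M. J. D. Powell, Math. Program. **4**, 193 (1973).

---

# Supplementary Information

## S1. Proof of Theorem 1

In this section, $C$ denotes constants that may depend on $k,g,\alpha$ but not on $N$, $j$, $\theta$ or $\Lambda$. The abbreviation "w.h.p." means with probability tending to one. We use Euclidean and operator norms, and set

$$\beta=g/\sqrt\alpha,\qquad\Delta=\sqrt{\ln N/N}.$$

Then $\bar J=(\beta/N)\sum_\mu\boldsymbol\xi^\mu\boldsymbol\xi^{\mu\top}$ and $\beta\alpha=a$. Rounding $P$ to an integer does not affect the argument.

### S1.1. The selected subnetwork

The definition of $\rho_*$ gives $\beta(\sqrt{\rho_*}+\sqrt\alpha)^2=1$. For $\rho<\rho_*$, let $\bar G(\rho)$ be the smaller root of

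$$\beta\rho\,\bar G^2-(1-a+\beta\rho)\,\bar G+1=0 .$$

As $\rho\uparrow\rho_*$, we have $\beta\rho\to(1-\sqrt a)^2$, and both roots tend to $1/(1-\sqrt a)$. By condition (5) and continuity, we can fix $\rho<\rho_*$ and $\kappa>0$ such that

$$\beta(\sqrt\rho+\sqrt\alpha)^2\le1-2\kappa,\qquad\beta\rho\,\ell_k(\rho)\,\bar G(\rho)>1.\tag{S1}$$

Let $S=\{i:|\mathbf p_i|>R\}$, so that $|S|/N\to\rho$. Neurons outside $S$ start at zero and are never opened. From now on, all neuronal vectors and matrices are restricted to $S$.

Let $p$ be the matrix with rows $\mathbf p_i$. Let $\zeta$ be the matrix with columns $\boldsymbol\xi^\nu$ for $\nu>k$. Then

$$\bar J=\frac\beta Npp^\top+L,\qquad L=\frac\beta N\zeta\zeta^\top .$$

Given all the $\mathbf p_i$, the matrix $\zeta$ has independent standard Gaussian entries. An $n\times n'$ matrix of this kind has norm at most $\sqrt n+\sqrt{n'}+t$, except with probability $2e^{-ct^2}$ [13]. Hence w.h.p.

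$$\|L\|\le1-\kappa,\qquad\|p\|\le2\sqrt N,\qquad\|\bar J\|\le C.\tag{S2}$$

### S1.2. A state of negative energy density

**Lemma S1.** *There is $c_1>0$ such that w.h.p. some $\mathbf x^\circ\in\mathbb R^S$ has $|\mathbf x^\circ|\le C\sqrt N$ and $E(\mathbf x^\circ)\le-2c_1N$.*

*Proof.* Put $G=(I-L)^{-1}$, $\mathbf q=(\xi^1_i)_{i\in S}$ and $\mathbf u=G\mathbf q$. The law of large numbers gives $|\mathbf q|^2/N\to\rho\ell_k(\rho)$. The Marchenko–Pastur law [14] and (S2) give $|S|^{-1}\operatorname{tr}G\to\bar G$, since the quadratic above is the equation for its Stieltjes transform.

Given the $\mathbf p_i$, the law of $L$ is invariant under orthogonal conjugation. Concentration on the sphere therefore yields $\mathbf q^\top G\mathbf q/N\to\rho\ell_k(\rho)\bar G$ in probability. By (S1), there is $c_0>0$ such that w.h.p.

$$\mathbf u^\top(\bar J-I)\mathbf u\ \ge\ \frac\beta N(\mathbf q^\top G\mathbf q)^2-\mathbf q^\top G\mathbf q\ \ge\ c_0N .$$

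Next, $|\mathbf u|\le|\mathbf q|/\kappa$. By the same invariance, the component of $\mathbf u$ orthogonal to $\mathbf q$ has a uniformly random direction in $\mathbf q^\perp$. Representing this direction as a normalized projected Gaussian vector gives $\sum_iu_i^4\le CN$ w.h.p.

Since $|\tanh x-x|\le x^2$, we have $|\tanh(h\mathbf u)-h\mathbf u|\le Ch^2\sqrt N$ for $0<h\le1$. Using $U(\tanh x)\le x^2/2$,

$$E(h\mathbf u)\le-\tfrac12c_0h^2N+Ch^3N .$$

Take $\mathbf x^\circ=h\mathbf u$ with $h$ a small constant. ∎

### S1.3. Initial state and gate schedule

For a small constant $\delta>0$, put

$$\epsilon_j=\frac{\delta}{j\ln^2(j+1)},\qquad1\le j\le K+1.$$

Choose disjoint deterministic index sets $I_j^{\mu,\pm}\subset\{1,\dots,N\}$ of size $\lfloor\epsilon_jN\rfloor$, for $1\le\mu\le k$ and both signs. Their total size is at most $C\delta N$.

Call $B_j^{\mu,\pm}=I_j^{\mu,\pm}\cap S$ a *batch*. The $2k$ batches with index $j$ form *layer* $j$, and the rest of $S$ is the *core*. Set

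$$x_i(0)=x_i^\circ\ \text{ on the core},\qquad v_i(0)=\pm\tfrac12\operatorname{sgn}\xi_i^\mu\ \text{ on }B_j^{\mu,\pm}.$$

This state differs from $\mathbf x^\circ$ in at most $C\delta N$ coordinates. Since $|v_i|\le1$, $0\le U\le\ln2$ and $\|\bar J\|\le C$, its energy differs by at most $C\sqrt\delta N$. Fix $\delta$ so small that $E(\mathbf x(0))\le-c_1N$.

The core is open from time zero. At time $T_j$, for $1\le j\le K$, we open the batch $B_j^{\mu_j,-}$ together with whatever is still closed in layer $j-1$. Nothing else is ever opened. During $[T_j,T_{j+1})$, the open set is

$$A=\text{core}\ \cup\ \text{layers }1,\dots,j-1\ \cup\ B_j^{\mu_j,-}.$$

It depends on the sequence only through the pair $(j,\mu_j)$. Only $kK$ such sets can occur.

**Realization by Eq. (2).** Layer $K+1$ is nonempty w.h.p. and is never opened. Pick a neuron $i_0$ in it. Set $\bar W_{ii_0}=w_i/v_{i_0}(0)$, and let all other columns of $\bar W$ vanish. As long as $i_0$ is closed, $\tau_z\dot z_i=-z_i+w_i$. We choose:

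- $z_i(0)=1$ and $w_i=1$ on the core;
- $z_i(0)=-1$ and $w_i=-1$ for neurons that are never to open, including $i_0$;
- $z_i(0)=-1$ and $w_i=1/(e^{T/\tau_z}-1)$ for a neuron that is to open at time $T$.

Then $z_{i_0}\equiv-1$, and each gate follows the schedule exactly. The matrix $\bar W$ has rank one, and $\mathbf z(0)$ does not depend on the sequence. This proves part 1.

**Field of the closed neurons.** Define

$$\mathbf b=\frac1N\sum_{i\in S\setminus A}\mathbf p_iv_i(0).$$

For $i\in I_l^{\mu,\pm}$, the vectors $\mathbf 1_{i\in S}\,\mathbf p_iv_i(0)$ are independent and sub-Gaussian. Their mean is $\pm c_2\mathbf e_\mu$, where $\mathbf e_\mu$ is a coordinate vector and $c_2=\frac12\mathbb E[|\xi_i^1|\mathbf 1_{i\in S}]>0$.

All closed batches cancel in pairs in expectation, except $B_j^{\mu_j,+}$. Hoeffding's inequality and a union bound give, w.h.p. for all pairs $(j,\mu_j)$,

$$|\mathbf b-c_2\epsilon_j\mathbf e_{\mu_j}|\le C\Delta.\tag{S3}$$

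**The overlap stays away from zero.** Write $\mathbf m=(m^1,\dots,m^k)$. By $U(v)\ge v^2/2$ and (S2),

$$c_1N\le-E(\mathbf x(t))=\frac{\beta N}2|\mathbf m|^2+\frac12\mathbf v^\top L\mathbf v-\sum_iU(v_i)\le\frac{\beta N}2|\mathbf m|^2 .$$

Hence, at all times,

$$m_0:=\sqrt{2c_1/\beta}\ \le\ |\mathbf m(t)|\ \le\ 2.\tag{S4}$$

### S1.4. The open neurons prefer no direction

Fix one of the sets $A$. For $\mathbf y\in\mathbb R^k$, define $\mathbf v^{\mathbf y}$ to equal $\mathbf v(0)$ on $S\setminus A$ and to solve

$$v_i^{\mathbf y}=\tanh\!\big(\beta\,\mathbf p_i\!\cdot\!\mathbf y+(L\mathbf v^{\mathbf y})_i\big),\qquad i\in A.\tag{S5}$$

When $\|L\|\le1-\kappa$, the right side is a contraction, so the solution exists and is unique. Under (S2), it satisfies $|\mathbf v^{\mathbf y}-\mathbf v^{\mathbf y'}|\le C\sqrt N|\mathbf y-\mathbf y'|$. Let $\Pi_{\mathbf y}$ be the orthogonal projection onto $\mathbf y^\perp$.

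**Lemma S2.** *W.h.p., for all $kK$ sets $A$ and all $\mathbf y$ with $m_0\le|\mathbf y|\le2$,*

$$\Big|\frac1N\sum_{i\in A}\Pi_{\mathbf y}\mathbf p_i\,v_i^{\mathbf y}\Big|\le C\Delta,\qquad\max_{\nu>k}\Big|\frac1N\sum_{i\in S}\xi_i^\nu v_i^{\mathbf y}\Big|\le C\Delta .$$

*Proof.* Fix $\mathbf y$ and $A$. We have $A=\tilde A\cap S$ for a deterministic index set $\tilde A$.

For each $i\in\tilde A$, multiply the component $\Pi_{\mathbf y}\mathbf p_i$ by an independent random sign. This preserves the law of the patterns. It also preserves every $|\mathbf p_i|$, every $\mathbf p_i\cdot\mathbf y$, and the frozen values on $S\setminus A$. Hence it leaves $S$, $A$, $L$ and $\mathbf v^{\mathbf y}$ unchanged.

The first sum is therefore distributed as a sum with independent signs, whose coefficients have norm at most $|\mathbf p_i|/N$. Work on the event $\{\|L\|\le1-\kappa,\ \sum_i|\mathbf p_i|^2\le2kN\}$, which is invariant under the signs and holds w.h.p. There, Hoeffding's inequality gives the first bound with failure probability at most $N^{-k-2}$, if $C$ is large.

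For the second bound, replace $\zeta$ by $\zeta O$, where $O$ is a uniformly random orthogonal matrix. This preserves the law of the patterns and leaves $L$ and $\mathbf v^{\mathbf y}$ unchanged. The vector $\zeta^\top\mathbf v^{\mathbf y}/N\in\mathbb R^{P-k}$ thus has a uniformly random direction, and its norm is at most $C$. All its coordinates are at most $C\sqrt{\ln N/P}$, again with failure probability at most $N^{-k-2}$.

Take a union bound over the sets $A$ and over a $1/N$-net of the annulus, which has $O(N^k)$ points. Under (S2), both expressions are $C$-Lipschitz in $\mathbf y$ on the annulus. The bounds therefore extend from the net to every $\mathbf y$. ∎

### S1.5. Relaxation and recall

The rest of the proof is deterministic and holds for all sequences at once. Consider $t\in[T_j,T_{j+1})$, and put $\eta(t)=|\mathbf f_A(\mathbf x(t))|/\sqrt N$.

**Small residual force implies recall.** For $i\in A$,

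$$x_i=\beta\,\mathbf p_i\!\cdot\!\mathbf m+(L\mathbf v)_i-f_i .$$

Comparison with (S5) at $\mathbf y=\mathbf m(t)$ gives

$$|\mathbf v-\mathbf v^{\mathbf m}|\le(1-\kappa)|\mathbf v-\mathbf v^{\mathbf m}|+\eta\sqrt N,$$

and so $|\mathbf v-\mathbf v^{\mathbf m}|\le\eta\sqrt N/\kappa$.

Now apply $\Pi_{\mathbf m}$ to the identity $\mathbf m=N^{-1}\sum_{i\in A}\mathbf p_iv_i+\mathbf b$. The left side vanishes. By (S4) and Lemma S2, we obtain $|\Pi_{\mathbf m}\mathbf b|\le C(\eta+\Delta)$. With (S3), this becomes

$$|\Pi_{\mathbf m}\mathbf e_{\mu_j}|\le C(\eta+\Delta)/\epsilon_j .$$

The left side is the sine of the angle between $\mathbf m$ and $\mathbf e_{\mu_j}$. Using $|\mathbf m|\le2$ and the second bound of Lemma S2, we conclude that

$$\Big(\sum_{\nu\le k,\ \nu\ne\mu_j}(m^\nu)^2\Big)^{1/2}+\max_{\nu>k}|m^\nu|\le\frac{C(\eta+\Delta)}{\epsilon_j}.\tag{S6}$$

**The residual force is small most of the time.** Each gate opens at most once and then stays open. Solving the linear equation for $x_i$ after its opening gives

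$$|x_i(t)|\le|x_i(0)|+\int_0^te^{-(t-t')}|(\bar J\mathbf v(t'))_i|\,dt'.$$

Minkowski's inequality yields $|\mathbf x(t)|\le C\sqrt N$. In particular, $\eta(T_j)\le C$.

Within the stage, $\dot{\mathbf f}_A=-\mathbf f_A+\bar J_{AA}\dot{\mathbf v}_A$. By Eq. (4),

$$\frac{d}{dt}|\mathbf f_A|^2\le-|\mathbf f_A|^2+C|\dot{\mathbf v}|^2\le-|\mathbf f_A|^2-C\dot E .$$

Since $|E|\le CN$, integration gives $\int_{T_j}^{T_{j+1}}\eta^2\,dt\le C$. The stage lasts at least $\Lambda j^3$. Outside a fraction $\theta$ of it, we therefore have $\eta^2\le C/(\theta\Lambda j^3)$.

At those times, the right side of (S6) is at most

$$\frac{C\ln^2(j+1)}{\sqrt{\theta\Lambda j}}+\frac{C}{\sqrt{\ln N}}\qquad(j\le K).$$

Choose $\Lambda$ large and then $N$ large. This expression is then at most $\min\{\theta,m_0/2\}$ for every $j\le K$. Together with (S4), this proves part 2 with $m_*=m_0/2$. ∎

### S1.6. Range of parameters

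As $\alpha\to0$ at fixed $g$ and $k$, we have $a\to0$ and $\rho_*\to0$. Also $\ell_k(\rho_*)\ge R^2/k\to\infty$, so condition (5) holds.

For $k=2$, the variable $|\mathbf p_i|^2$ is exponential with mean $2$. Hence $\ell_2(\rho)=1+\ln(1/\rho)$. With $s=\sqrt a$, we have $\rho_*=s^2(1-s)^2/g^2$, and the last inequality in (5) reads

$$2\ln\frac{g}{s(1-s)}-\frac{s}{1-s}>0 .$$

The left side has derivative $1-2/s-s^2/(1-s)^2<0$ on $(0,1)$. For $g=1.5$ and $s=0.82$, it exceeds $4.63-4.56>0$. Finally, $\alpha\le0.2$ implies $s<0.82$ and $\rho_*<1$.

## S2. Proofs of Proposition 3 and Theorem 2

We use three published results.

**(a) Ax's theorem** [15, Theorem 3 and Corollary 1]. Let $r\ge1$. If $y_1,\dots,y_r\in t\,\mathbb C[[t]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.

**(b) Curve selection** [16]. Every non-isolated point of a real analytic set is the starting point of a nonconstant real analytic arc in that set.

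**(c) Power-law bounds** [16]. Let $\omega(\lambda)$ be defined by a first-order formula over the reals, using polynomials and analytic functions restricted to compact boxes. If $\omega(\lambda)\to0$ as $\lambda\downarrow0$, then $|\omega(\lambda)|\le C\lambda^\vartheta$ near zero for some $\vartheta>0$.

### S2.1. Finitely many equilibria

*Proof of Proposition 3.* The solution set is compact and real analytic. If it is infinite, (b) gives a nonconstant analytic arc $\mathbf x(t)$ of solutions.

Put $y_i(t)=x_i(t)-x_i(0)$. Relabel so that $y_1,\dots,y_r$ form a basis of the $\mathbb Q$-span of all the $y_i$. Here $r\ge1$. Let $F=\mathbb C(e^{y_1},\dots,e^{y_r})$.

Each $y_i$ is a rational combination of the basis, so some positive power of $e^{y_i}$ lies in $F$. Therefore $\tanh x_i=(e^{2x_i}-1)/(e^{2x_i}+1)$ is algebraic over $F$.

The equation $\mathbf x=H\tanh\mathbf x+\mathbf c$ now shows that every $y_i$ is algebraic over $F$. The field in (a) thus has transcendence degree at most $r$, a contradiction. ∎

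### S2.2. Approximate equilibria do not extend far

Let $Q=[-M,M]^N$. This cube is invariant, because $x_if_i\le0$ whenever $|x_i|\ge M$. For $A\subset\{1,\dots,N\}$, $\mathbf c\in Q$ and $\lambda\ge0$, define

$$X(A,\mathbf c,\lambda)=\{\mathbf x\in Q:\ |f_i(\mathbf x)|\le\lambda\text{ for }i\in A,\ \ |x_i-c_i|\le\lambda\text{ for }i\notin A\}.$$

Let $\omega(\lambda)$ be the supremum, over $A$ and $\mathbf c$, of the lengths of intervals contained in a coordinate projection of this set. A continuous path in $X(A,\mathbf c,\lambda)$ has diameter at most $\omega(\lambda)$ in maximum norm.

**Lemma S3.** *There are $C>0$ and $\vartheta\in(0,1]$ such that $\omega(\lambda)\le C\lambda^\vartheta$ for $0<\lambda\le1$.*

*Proof.* Suppose that $\omega(\lambda)\not\to0$. Pass to a sequence $\lambda_n\to0$ along which $A$ and the coordinate are fixed, $\mathbf c_n\to\mathbf c$, and the intervals converge to an interval of positive length.

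By compactness of $Q$, every interior point of the limiting interval lies in the projection of $X(A,\mathbf c,0)$. That set is finite, by Proposition 3 with $H=\bar J_{AA}$. This contradiction shows that $\omega(\lambda)\to0$.

The definition of $\omega$ is first-order and involves $\tanh$ only on $[-M,M]$. Statement (c), together with $\omega\le2M$, completes the proof. ∎

### S2.3. Displacement is controlled by dissipation

**Lemma S4.** *For each $0\le n\le N$, there are $C_n>0$ and $\chi_n\in(0,1]$ with the following property. Let $\mathbf x:[t_0,t_1]\to Q$ be part of a gated trajectory, let $|A|=n$, and let $\eta>0$. Suppose that*

$$\int_{t_0}^{t_1}|f_i||\dot x_i|\,dt\le\eta\quad(i\in A),\qquad\int_{t_0}^{t_1}|\dot x_i|\,dt\le\eta\quad(i\notin A).$$

*Then $\|\mathbf x(t)-\mathbf x(t_0)\|_\infty\le C_n\eta^{\chi_n}$ on $[t_0,t_1]$.*

*Proof.* We use induction on $n$. The case $n=0$ holds with $C_0=\chi_0=1$. For the inductive step, it suffices to treat small $\eta$, because $Q$ is bounded.

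Let $D\ge1$ be a Lipschitz constant of $\mathbf f$ in maximum norm. Put $\lambda=\eta^{\chi_{n-1}/3}$, so that $\eta\le\lambda\le1$.

Let $t_*$ be the first time at which $|f_i|\ge\lambda$ for some $i\in A$. If there is no such time, set $t_*=t_1$. Either $t_*=t_0$, or the path lies in $X(A,\mathbf x(t_0),\lambda)$ up to time $t_*$. In both cases, its displacement up to $t_*$ is at most $\omega(\lambda)$.

Suppose that $t_*<t_1$, and fix $i\in A$ with $|f_i(\mathbf x(t_*))|\ge\lambda$. We claim that the path never afterwards reaches distance $\lambda/(2D)$ from $\mathbf x(t_*)$.

Otherwise, let $t'$ be the first time it does. On $[t_*,t']$ we have $|f_i|\ge\lambda/2$, and hence

$$\int_{t_*}^{t'}|\dot x_i|\,dt\le\frac{2\eta}\lambda\le2\eta^{2/3}.$$

Apply the induction hypothesis on $[t_*,t']$ to the set $A\setminus\{i\}$, with $2\eta^{2/3}$ in place of $\eta$. It gives

$$\frac\lambda{2D}\le C_{n-1}(2\eta^{2/3})^{\chi_{n-1}}\le2C_{n-1}\lambda^2 .$$

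This is false for small $\eta$, which proves the claim.

The total displacement is thus at most $\omega(\lambda)+\lambda/(2D)$. By Lemma S3, we may take $\chi_n=\vartheta\chi_{n-1}/3$. ∎

*Proof of Theorem 2.* On $Q$ we have $\phi'(x_i)\ge\phi'(M)>0$. By Eq. (4), Lemma S4 applies on $[t',t]$ with $n=N$ and any positive

$$\eta\ge\frac{E(\mathbf x(t'))-E(\mathbf x(t))}{\phi'(M)}.$$

This proves (6).

The energy is monotone and bounded, so (6) shows that $\mathbf x(t)$ is Cauchy. If $f_i(\mathbf x^\infty)\ne0$, then at late times $\dot x_i$ has a fixed sign and $|\dot x_i|\ge s_i|f_i(\mathbf x^\infty)|/2$. Since $x_i$ is bounded, $\int s_i\,dt<\infty$. This proves part 1.

Each displacement of size $\varepsilon$ dissipates at least $(\varepsilon/C)^{1/\chi}$, and $E$ has bounded range. This proves part 2. ∎

## S3. Proof of Proposition 4

Label the neurons $0,+,-$. All entries of $\bar J$ equal one. Inside $(-1,1)^3$, Eq. (1) becomes

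$$\dot x_0=\sigma(z_0)(x_++x_-),\qquad\dot x_\pm=\sigma(z_\pm)(x_0+x_\mp).$$

Put $r=x_++x_-$ and $d=x_+-x_-$. Choose $\bar W$ so that

$$\dot z_0=-z_0+d,\qquad\dot z_\pm=-z_\pm\pm\big(x_0+\tfrac32r\big)-\tfrac14d .$$

The system is symmetric under $(x_0,x_\pm,z_\pm)\mapsto(-x_0,-x_\mp,z_\mp)$. This map reverses $r$ and preserves $d$.

Call a state a *right arrival with speed $r>0$* if

$$z_0>0,\qquad z_+=0,\qquad|\dot z_+-r|+|\dot z_-+r|\le r^2,\qquad\tfrac12\le d\le1 .$$

A *left arrival* is its mirror image. At a right arrival, the equations for $z_\pm$ give $x_0=d/4+O(r)$ and $z_-=-d/2+O(r)$. Below, $r$ and $d$ inside estimates denote their values at arrival. All implied constants are absolute, and $r$ is small.

**Bounce.** Gate $+$ opens, while gate $-$ stays closed. For times of order $r$,

$$\dot x_+=-\tfrac14d+O(r),\qquad\ddot z_+=-\dot z_++\dot x_0+\tfrac54\dot x_+=-\tfrac5{16}d+O(r).$$

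Hence $z_+$ returns to zero after a time $32r/(5d)+O(r^2)$, with $\dot z_+=-r+O(r^2)$.

Meanwhile $x_+$ has decreased by $\frac85r+O(r^2)$. The velocity of neuron $0$ is now $r'=-\frac35r+O(r^2)$, and $d$ has decreased by at most $2r$. We still have $z_-=-d/2+O(r)$ and $\dot z_-=O(r)$.

**Flight.** Both gates $\pm$ are now closed, so $\dot x_0=r'$ and $\ddot z_\pm=-\dot z_\pm\pm r'$.

The velocity $\dot z_+$ relaxes from a negative value to the negative value $r'$. Gate $+$ therefore stays closed. A time $t$ into the flight,

$$z_-=-d/2+|r'|t+O(r).$$

So $z_-$ first reaches zero after a time of order $1/r$. By then $|\dot z_\pm\mp r'|=O(re^{-c/r})$ for some $c>0$. Provided that $d$ is still at least $1/2$, the state is a left arrival with speed $|r'|\le\frac23r$.

**Iteration.** Start at a right arrival with $d=1$ and small speed $r_0$. For example, take $x_0=\frac14-\frac12r_0$, $z_0=1$ and $z_+=0$, and choose $z_-$ so that $\dot z_-=-r_0$.

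The speeds decrease geometrically, so $d$ decreases by at most $6r_0$ in total and remains above $1/2$. Consequently $z_0$ stays positive, and $\mathbf x$ stays inside $(-1,1)^3$.

Right and left arrivals therefore alternate forever. At these arrivals, $x_0=\pm\frac14+O(r_0)$. ∎

## S4. Relevant literature

### S4.1. Sequential retrieval

The models of Refs. [3–6] generate transitions by altering the force on the neurons. Guo and Pasqualetti [20] let a slow layer carry the order of recall in oscillator networks, so that the order can change while the memories stay fixed. Theorem 1 shares that separation, but it leaves the force $\mathbf f$ and the energy $E$ unchanged.

Šíma and Orponen [21] obtained very long computations in symmetric networks by engineering the weights. In Theorem 1 the weights are random and Hebbian.

### S4.2. Subnetwork selection and continuous symmetry

Podlaski, Agnes and Vogels [17] use context-dependent gating to select a subnetwork that favors certain memories. The view of frozen neurons as a static field on the active ones comes from Refs. [7,9].

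The threshold in condition (5) is an instance of the spiked-covariance transition of Baik, Ben Arous and Péché [18]. The circle of degenerate states for two Gaussian patterns, and its breaking by finite-size fluctuations, were studied by Bovier, van Enter and Niederhauser [19]. We recover this symmetry at extensive load by gating, and we use successive releases to steer the state within it.

### S4.3. Convergence of descent dynamics

At finite $\gamma$, the gates in Eqs. (1)–(2) are bounded below along each trajectory. Convergence then follows from the methods of Refs. [10,11]. The new content of Theorem 2 is the case of vanishing gates and the uniformity over all gates.

The energy in Proposition 4 is $-(x_0x_++x_0x_-+x_+x_-)$. Powell [22] used this quadratic in his example of cycling coordinate descent. Proposition 4 realizes nonconvergence for it through the autonomous gate of Eq. (2).
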